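# Learning Read-Once Threshold Networks from Random Examples via Label Marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A read-once threshold network, or nonoverlapping perceptron network, is a tree of linear threshold units in which every input is used once. Such networks have been known since 1994 to be learnable with membership queries. From random examples under a product distribution, however, the known polynomial-time algorithms restrict the gates, the weights, or the depth. In this paper, we remove these restrictions. We learn every read-once threshold network on $n$ bits to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, under any unknown product distribution. The tree is unknown, and its depth, fan-in, and real weights are arbitrary. The same result holds for standard Gaussian inputs. Our starting point comes from classification with pairwise similarities: once its independent partners are averaged out, a composite label is a corrupted copy of one hidden label.

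## 1 Introduction

In a neural network, only the output is labeled, and the hidden units must be learned without labels of their own. A classical model for this difficulty is the read-once threshold network. Hancock et al. (1994) learned these networks in polynomial time when the learner may query inputs of its choice. Without queries, distribution-free learning is cryptographically hard even for read-once AND/OR formulas (Kearns et al., 1987; Kearns and Valiant, 1994). The remaining natural question is whether random examples suffice under a product distribution.

Existing work answers this question for (i) AND/OR/NOT gates at any depth (Schapire, 1994), (ii) three-input majority gates at logarithmic depth under the uniform distribution (Goldman et al., 1993), (iii) weights in $\{-1,0,1\}$ at constant depth (Marchand and Hadjifaradji, 1995), and (iv) known binary trees satisfying a correlation assumption (Malach and Shalev-Shwartz, 2019). For arbitrary weights, Klivans et al. (2004) learn read-once intersections and majorities of $k$ halfspaces under the uniform distribution in time $n^{\mathrm{poly}(\log k,1/\varepsilon)}$. To our knowledge, no $\mathrm{poly}(n,1/\varepsilon)$ bound was known for arbitrary weights even at depth two.

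In this paper, we give a polynomial-time algorithm for the whole class. We build on the idea behind the similar-dissimilar (SD) classification of Shimada et al. (2019), who use the product of two independent labels as supervision for one of them. Likewise, the output of a read-once network supervises every hidden unit. Two obstacles remain. Errors may multiply from layer to layer, and the tree need not be identifiable. We overcome both by constructing a polynomial-size family of variable sets that supports a computation of logarithmic depth, whatever the depth of the target.

We make three contributions.

- We give an algorithm that uses only constant-order moments, histograms, and a selection rule (Sec. 3).
- We prove that a threshold gate is close to an AND or an OR across any cut at which its low-order moments factorize on both sides. The bound is independent of the weights and the input biases (Sec. 4.1).
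- We deduce polynomial-time learnability under all Boolean product distributions and under the standard Gaussian distribution (Sec. 4.2).

## 2 Preliminary

This section fixes the learning problem and reviews the two results on which the method is based.

### 2.1 Problem Setting

Let $n\ge2$, and let $x\in\{0,1\}^n$ have independent coordinates with unknown means $p_i$. A *network* is a rooted tree whose leaves are the distinct variables. Each internal node $v$ outputs
$$g_v=\mathbf 1\Big[\sum_{d\text{ child of }v}w_dg_d>\theta_v\Big],\qquad w_d,\theta_v\in\mathbb R.$$
Leaves also count as nodes. We write $B_v$ for the set of leaves below $v$, and $f$ for the output of the root. The learner receives independent examples $(x,f(x))$.

Negations can be pushed down to the leaves, and our algorithm is equivariant under complementing a variable. In the analysis we therefore assume that all weights are nonnegative. We use the notation
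$$\|g\|_1=\mathbf E|g|,\qquad \chi_S=\prod_{i\in S}(x_i-p_i),\qquad c_S(g)=\mathbf E[g\chi_S],\qquad q_A=\mathbf E[f\mid x_A],$$
and abbreviate $c_S=c_S(f)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 SD Classification and Hidden Units

Let $(X,Y)$ and $(X',Y')$ be i.i.d., with labels in $\{\pm1\}$ and class priors $\pi_+\ne\pi_-$. Extending Bao et al. (2018), Shimada et al. showed the following.

**Proposition 1** (pointwise form of the SD identity in Theorem 1 of Shimada et al., 2019). *For a classifier $h$ and a loss $\ell$,*
$$\mathbf E\,\ell(h(X),Y)=\mathbf E\,\frac{\pi_+\ell(h(X),YY')-\pi_-\ell(h(X),-YY')}{\pi_+-\pi_-}.$$

The reason is that the partner $Y'$ acts as independent noise on $Y$. The rest of a network acts on a hidden unit in the same way. We have
$$f=f^0+g_v\,(f^1-f^0),\qquad q_{B_v}=\mathbf Ef^0+I_v\,g_v,\tag{1}$$
where $f^0\le f^1$ depend only on variables outside $B_v$, and $I_v=\Pr(f^0\ne f^1)$. Here $I_v$ plays the role of $\pi_+-\pi_-$. Unlike that coefficient, $I_v$ is small only when the hidden unit hardly matters. Identities of this kind are also used by Schapire (1994).

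### 2.3 Modular Decomposition

Color the edges of the complete graph on a set $G$. A nonempty $A\subseteq G$ is a *module* if, for each $k\notin A$, all edges from $k$ to $A$ have the same color. A module is *strong* if it is nested with or disjoint from every module.

**Proposition 2** (Ehrenfeucht and Rozenberg, 1990; Ehrenfeucht et al., 1994). *The strong modules form a tree under inclusion, with root $G$ and singleton leaves, and this tree is computable in polynomial time. Call the children of a strong module its blocks. Call a strong module complete if every nonempty union of its blocks is a module. Then every module that is not strong is a union of blocks of a complete strong module.*

In particular, we have the following fact.

**(M)** If $A$ is strong and a module $B\subsetneq A$ lies in no single block of $A$, then $A$ is complete and $B$ is a union of its blocks.

## 3 Proposed Method

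We first extend Eq. (1) beyond hidden units. We then describe the two stages of the algorithm, whose parameters are $\gamma\in(0,1/2)$ and a positive integer $M$.

### 3.1 Ordered Sets

For a set $A$ of variables, regard a Boolean function as a matrix with rows $x_A$ and columns $x_{A^c}$.

**Definition 1.** The set $A$ is *$\eta$-ordered* if some Boolean $g$ with $\|f-g\|_1\le\eta$ has rows that are totally ordered pointwise.

The distance between two comparable rows equals the difference of their means. Thus the marginalized label $q_A$ retains almost everything that $f$ needs from an ordered set $A$. A union of leaf sets of children of one node is $0$-ordered, because it acts through a partial weighted sum. Row orderings of this kind underlie the monotone branching programs of Meka and Zuckerman (2013) and the query algorithm of Gopalan et al. (2012).

### 3.2 Construction of Candidate Regions

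Let $K$ be the absolute constant in Theorem 2 below. Choose a sufficiently large constant $C_1$, and then a sufficiently large constant $C_2$. Estimate all $c_S$ with $|S|\le2K+2$ to accuracy $(\gamma/n)^{C_2}$, and set $G=\{i:|\hat c_i|\ge2\gamma\}$. If $G$ is empty, $f$ is $6n\gamma$-close to a constant (see Appendix A.1), and we output the majority label.

Otherwise, for formal variables $z_i$, define
$$F(z)=\sum_{S\subseteq G}c_S\prod_{i\in S}z_i,\qquad \rho_{ik}=\frac{F_{ik}}{F_iF_k}\quad(i\ne k\in G).$$
Subscripts on $F$ denote partial derivatives, and $\rho_{ik}$ is a power series truncated after degree $2K$. The norm $\|\cdot\|$ of such a series is the sum of the absolute values of its coefficients. Related derivative tests are used to reconstruct arithmetic read-once formulas (Shpilka and Volkovich, 2014).

Link two edges $e,e'$ of the complete graph on $G$ if their plug-in estimates satisfy
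$$\|\hat\rho_e-\hat\rho_{e'}\|\le\xi:=(\gamma/n)^{C_1}.$$
Use the connected components of this relation as colors. Compute the tree of strong modules, and refine it arbitrarily to a binary tree $\mathcal T$.

A *region* is a node $D$ of $\mathcal T$, or a difference $D\setminus D'$ of two nodes $D'\subsetneq D$. There are $O(n^2)$ regions.

### 3.3 Fitting the Marginalized Labels

In order of increasing size, we fit for each region $A$ a function $h_A(x_A)$ with values in $\{0,1/M,\dots,1\}$. Each step uses fresh examples.

1. If $A=\{i\}$, let $h_A$ be the rounded empirical mean of $f$ given $x_i$.
2. Otherwise, consider every partition of $A$ into regions $A_1,\dots,A_k$ with $2\le k\le24$. Its candidate is the rounded empirical mean of $f$ given $(h_{A_1},\dots,h_{A_k})$, with value $0$ on empty cells.
3. Following the minimum-distance rule of Yatracos (1985), let $h_A$ be the candidate $h$ minimizing
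$$\max_{h',h''}\big|\hat{\mathbf E}[(h-f)\operatorname{sgn}(h'-h'')]\big|,\tag{2}$$
where $h',h''$ range over the candidates.

The output is $\hat f=\mathbf 1[h_G\ge1/2]$. It is a polynomial-size circuit of lookup tables.

## 4 Theoretical Analysis

We first show that the regions include enough ordered sets, and then bound the error. Theorems 1–4 are proved in Appendix A. In Theorems 1, 3, and 4, we assume that the moment estimates have the stated accuracy and that $G\neq\emptyset$.

### 4.1 Structure of the Regions

By Eq. (1), the moments that involve a hidden unit form a rank-one matrix. We need an approximate version of this property.

**Definition 2.** The set $A$ is *$(K,\tau)$-rank-one* for $g$ if
$$|c_{S\cup T}(g)\,c_{S'\cup T'}(g)-c_{S\cup T'}(g)\,c_{S'\cup T}(g)|\le\tau\tag{3}$$
for all nonempty $S,S'\subseteq A$ and all $T,T'\subseteq A^c$, each of size at most $K$.

**Theorem 1.** *There is a network $f^\circ$ on $G$, with nonnegative weights and $\|f-f^\circ\|_1\le6n\gamma$, such that the leaf set of each of its nodes is a module, and every module is $(K,25n\gamma)$-rank-one for $f^\circ$.*

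A module need not be a hidden unit, and it may cut across one. The next theorem controls this situation.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\phi(x,y)$ be a monotone threshold function of $m$ independent bits, where $x$ and $y$ are indexed by disjoint nonempty sets $P$ and $Q$. If both $P$ and $Q$ are $(K,\tau)$-rank-one for $\phi$, then $\phi$ is within $L_1$ distance $m^{O(1)}\tau^{\Omega(1)}$ of $h(x)\wedge h'(y)$ or $h(x)\vee h'(y)$, for some monotone Boolean $h,h'$.*

Combining this with tree balancing in the manner of Brent (1974) gives the main structural result.

**Theorem 3.** *Every region $A$ with $|A|\ge2$ can be partitioned into at most 24 regions of size at most $2|A|/3$, each of which is $\eta$-ordered, where $\eta=n^{O(1)}\gamma^{\Omega(1)}$.*

### 4.2 Estimation Error Bounds

**Theorem 4.** *With $\mathrm{poly}(n,M,\log(1/\delta))$ examples and time, the procedure of Sec. 3.3 satisfies, with probability at least $1-\delta$,*
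$$\Pr(\hat f\ne f)\le6n^{13}(\eta+1/M)+12n\gamma.$$

Now take $M=\lceil 18n^{13}/\varepsilon\rceil$ and $\gamma=(\varepsilon/n)^C$ for a large constant $C$. By Hoeffding's inequality, polynomially many examples estimate the $p_i$ and $c_S$ to the required accuracy. This proves our main result.

**Theorem 5.** *Under any unknown product distribution on $\{0,1\}^n$, read-once threshold networks with unknown architecture and arbitrary depth, fan-in, and real weights can be learned from random examples to error $\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

Since the weights are unrestricted, we can also handle real inputs.

**Corollary 1.** *The same guarantee holds when the leaves are independent standard Gaussian variables.*

*Proof.* Let $N=\lceil(n/\varepsilon)^C\rceil$ for a large constant $C$. Put $V=(2B+2U-N-1)/\sqrt N$, where $B\sim\mathrm{Bin}(N,1/2)$ and $U\sim\mathrm{Unif}[0,1)$ are independent. By Stirling's formula, the density of $V$ is $1+O(N^{-1/4})$ times the Gaussian density on $[-N^{1/8},N^{1/8}]$. Both laws put mass $e^{-\Omega(N^{1/4})}$ outside this interval. Hence their $n$-fold products are within total variation $\varepsilon/4$. Moreover, rejection sampling, with acceptance probability at least $1/2$, turns Gaussian examples into examples with i.i.d. coordinates distributed as $V$, up to total variation $ne^{-\Omega(N^{1/4})}$.

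Encode each coordinate by $N$ randomly permuted bits with sum $B$, together with the first $N$ binary digits of $U$. These $2Nn$ bits are uniform, and the truncated coordinates are affine functions of them. As a function of one real input, $f$ changes value at most once, so truncation changes the label with probability at most $n2^{-N}$.

These errors are negligible over $\mathrm{poly}(N)$ examples. We can therefore apply Theorem 5 with accuracy $\varepsilon/100$ and constant confidence. Fix the permutations used for prediction at random. By Markov's inequality, the Gaussian error is at most $\varepsilon/2$ with constant probability. Repetition and validation give confidence $1-\delta$. ∎

## 5 Conclusion

We showed that membership queries are unnecessary for learning read-once threshold networks in polynomial time under product distributions. The method fits marginalized labels on overlapping sets of variables and never has to identify the true tree. Its hypothesis is not itself a read-once network, and the exponent of its running time is a very large constant. Proper learning and a practical running time remain open.

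## A Proofs of Theorems

### A.1 Preliminaries

For a monotone Boolean function $g$, resampling $x_i$ changes $g$ with probability $2c_i(g)$. Resampling one variable at a time gives
$$\Pr(\text{resampling }x_D\text{ changes }g)\le2\sum_{i\in D}c_i(g),\qquad \operatorname{Var}g\le\sum_ic_i(g).\tag{4}$$
The first bound also controls the expected error of fixing $x_D$ at a random value.

For Boolean $g,g'$, we have $|c_S(g)|\le1$ and $|c_S(g)-c_S(g')|\le\|g-g'\|_1$. Thus replacing $g$ by $g'$ changes each minor in Eq. (3) by at most $4\|g-g'\|_1$.

### A.2 Proof of Theorem 1

We have $c_i\ge\gamma$ on $G$ and $c_i\le3\gamma$ outside $G$. By Eq. (4), some assignment to the variables outside $G$ gives a network $f^\circ$ within distance $6n\gamma$ of $f$. Its leaf sets are the nonempty sets $B_v\cap G$.

The norm on truncated series is submultiplicative. Inversion, logarithm, and exponentiation are polynomials of bounded degree in the nonconstant part of a series. Since $F_i(0)=c_i\ge\gamma$, every operation below magnifies errors by at most $(n/\gamma)^{O(1)}$, with an exponent depending only on $K$. In particular, $\|\hat\rho_e-\rho_e\|\le\xi/2$ when $C_2$ is large.

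*Leaf sets are modules.* We have $F(z)=\mathbf E[f\prod_{i\in G}(1+z_i\chi_i)]$. Equation (1) and independence give $F=F^0+HR$, where $H$ uses only variables in $B_v$, and $F^0,R$ use only the others. For $i\in B_v\cap G$ and $k\in G\setminus B_v$,
$$\rho_{ik}=\frac{\partial_kR}{R\,F_k},$$
which does not depend on $i$. For fixed $k$, these edges therefore have the same color.

*Modules are rank-one.* Let $A$ be a module. For $i,j\in A$ and $k\in G\setminus A$, we have $\|\rho_{ik}-\rho_{jk}\|\le2n^2\xi$. Write $\approx$ for equality through degree $2K$ up to $(n/\gamma)^{O(1)}\xi$. Put $L_i=\log(F_i/c_i)$. Then
$$\partial_kL_i=F_k\rho_{ik}\approx F_k\rho_{jk}=\partial_kL_j.$$
So a monomial containing a variable outside $A$ has approximately the same coefficient in all $L_i$ with $i\in A$. If it also contains some $z_j$ with $j\in A$, its coefficient in $L_j$ is zero, because $F$ is multilinear. Hence
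$$L_i\approx L_i(z_A,0)+L(z_{G\setminus A})$$
for a single series $L$ without constant term. Exponentiating gives $F_i\approx F_i(z_A,0)e^{L}$.

Therefore $c_{S\cup T}\approx c_Sb_T$ for the sets in Definition 2, where $b_T$ is the corresponding coefficient of $e^L$. For large $C_1$, the minors of $f$ are at most $n\gamma$. Those of $f^\circ$ are then at most $25n\gamma$. ∎

### A.3 Proof of Theorem 2

We first treat bits whose means lie in $[\nu,1-\nu]$, and remove this assumption at the end.

**Lemma 1.** *Let $x$ consist of at most $m$ such bits, and let $s(x)=w\cdot x$ with $w\ge0$. Let $H$ be a function of $s(x)$ that is first nondecreasing and then nonincreasing. If $\mathbf EH=0$ and $|\mathbf E[H\chi_S]|\le\tau$ for $|S|\le2$, then $\|H\|_1\le(m/\nu)^{O(1)}\tau$.*

*Proof.* Let $W=\sum_dw_d$. Let $\alpha$ and $W-\beta$ be the smallest and largest values of $s$ at which $H\ge0$. Then $\alpha+\beta\le W$, and $\{H<0\}$ is the disjoint union of $L=\{s<\alpha\}$ and $R=\{W-s<\beta\}$. After complementing all bits if necessary, assume $\alpha\ge\beta$. If $\alpha=0$, then $H=0$. Otherwise define
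$$l(x)=\sum_d\min(w_d/\alpha,2)\,x_d-1,\qquad r(x)=\sum_d\min(w_d/\beta,2)(1-x_d)-1,$$
with $r=1$ if $\beta=0$. The function $l$ is negative exactly on $L$, and $r$ exactly on $R$. Thus $Hlr\ge0$. Expanding $lr$ in the $\chi_S$ gives $\mathbf E[Hlr]=O(m^2\tau)$.

For $x\in L$, obtain $x'$ by clearing the heaviest bit that equals $1$, if there is one. Then $s(x')\le(1-1/m)\alpha$, and so $W-s(x')\ge(1+1/m)\beta$. Consequently
$$l(x')\le-1/m,\qquad r(x')\ge1/m,\qquad H(x')\le H(x)<0.$$
The map $x\mapsto x'$ is at most $(m+1)$-to-one, and $\Pr(x')\ge\nu\Pr(x)$. Hence $\mathbf E[|H|\mathbf 1_L]=O(m^5\tau/\nu)$.

If $\beta>0$, then $Hr\ge0$ outside $L$, and
$$\mathbf E[Hr\mathbf 1_{L^c}]\le O(m\tau)+2m\,\mathbf E[|H|\mathbf 1_L].$$
For $x\in R$, setting the heaviest zero bit, if there is one, gives a point with $r\le-1/m$ and no larger $H$. The same counting gives $\mathbf E[|H|\mathbf 1_R]=O(m^8\tau/\nu^2)$. Finally, $\|H\|_1=2\mathbf E[|H|\mathbf 1_{L\cup R}]$. ∎

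**Lemma 2.** *Let $\phi(x,y)$ be a monotone threshold function of at most $m$ independent bits with means in $[\nu,1-\nu]$. If $P$ and $Q$ are $(2,\tau)$-rank-one, then the conclusion of Theorem 2 holds with distance $(m/\nu)^{C}\tau^{c}$, for absolute constants $C,c>0$.*

*Proof.* We may assume that $\phi$ depends on both $x$ and $y$. Write
$$\phi=\mathbf 1[s(x)+t(y)>\theta],$$
where $s,t$ are linear forms with nonnegative integer weights, $\theta\in\mathbb Z+\frac12$, and the total weight $W$ is minimal. Let $\lambda_P,\lambda_Q$ be the largest weights on the two sides, and let $\lambda$ be their maximum.

A weight above $\theta+1/2$ could be decreased by one. A weight above $W-\theta+1/2$ could be decreased by one together with $\theta$. Since $\theta$ and $W-\theta$ are at least $1/2$, minimality gives
$$\min(\theta,W-\theta)\ge\lambda/2.\tag{5}$$

A *column staircase* consists of two columns $y,y'$ and three rows on which $(\phi(\cdot,y),\phi(\cdot,y'))$ equals $(0,0)$, $(0,1)$, and $(1,1)$, respectively. Its *width* is $(t(y')-t(y))/(m\lambda_Q)\in(0,1]$. A *row staircase* is defined symmetrically. A staircase is *wide* if its width is at least $1/(4m^2)$.

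*Step 1: staircases have small expected width.* Draw $x_1,x_2,x_3,y,y'$ independently. Let $\Sigma$ be the expectation of the width times the indicator that they form a column staircase. Put
$$\psi(x)=\mathbf E_y\phi,\qquad \mu(x)=\frac{\mathbf E_y[\phi\,(t-\mathbf Et)]}{m\lambda_Q}.$$
The set $\{y:\phi(x,y)=1\}$ is an upper level set of $t$ with measure $\psi(x)$. So $\mu(x)$ is the integral over $[0,\psi(x)]$ of the decreasing rearrangement of $(t-\mathbf Et)/(m\lambda_Q)$. In particular, $\mu$ is a concave function of $\psi$.

Let $a=\sum_{d\in P}c_d(\phi)\ge0$ and $b=\sum_{d\in P}\mathbf E[\mu\chi_d]$, and define
$$H=a(\mu-\mathbf E\mu)-b(\psi-\mathbf E\psi).$$
This function has mean zero and is concave in $\psi$, so it is unimodal in $s$. For $1\le|S|\le2$,
$$|\mathbf E[H\chi_S]|=\Big|\sum_{d\in P,\,e\in Q}\frac{w_e}{m\lambda_Q}\big(c_d(\phi)c_{S\cup\{e\}}(\phi)-c_{\{d,e\}}(\phi)c_S(\phi)\big)\Big|\le m\tau.$$
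Lemma 1 gives $\|H\|_1\le(m/\nu)^{O(1)}\tau$.

Conditionally on rows with $s(x_1)\le s(x_2)\le s(x_3)$, the expectation defining $\Sigma$ equals
$$(\mu_2-\mu_1)(\psi_3-\psi_2)-(\mu_3-\mu_2)(\psi_2-\psi_1),$$
where subscripts denote evaluation at the rows. For other orderings it is zero. The displayed expression is unchanged when an affine function of $\psi$ is added to $\mu$. Hence $a\Sigma\le3\|H\|_1$. Also, Eq. (4) gives
$$\Sigma\le\Pr(\phi(x_1,y')=0,\ \phi(x_2,y')=1)\le a.$$
Thus $\Sigma\le(3\|H\|_1)^{1/2}\le\epsilon_1$, where $\epsilon_1=(m/\nu)^{O(1)}\tau^{1/2}$. The same bound holds for row staircases.

*Step 2: removing wide staircases.* Let $N=\lfloor(16m^2\epsilon_1)^{-1/10}\rfloor$. We may assume $N\ge m^2$, since otherwise the lemma is trivial for suitable $C,c$. Partition $\mathbb R$ into $O(N)$ intervals with two properties.

- Each nonsingleton interval has mass at most $1/N$ under the law of $s$ and under the law of $\theta-t$.
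- Within one interval, possible values of $s$ differ by at most $\lambda_P/(16m)$, and those of $\theta-t$ by at most $\lambda_Q/(16m)$.

To do so, cut at the quantiles of both laws, keep these points as singletons, and add $O(m^2)$ further cuts.

Call $(x,y)$ *clean* if $s(x)$ and $\theta-t(y)$ lie in different intervals, each having mass at least $N^{-2}$ under its own law. These two numbers never coincide, so a random pair is unclean with probability $O(1/N)$.

Suppose all six entries of a wide staircase were clean. Replace each of its five rows and columns by any other from the same interval. This preserves all entries and leaves width at least $1/(8m^2)$. Then $\epsilon_1\ge N^{-10}/(8m^2)\ge2\epsilon_1$, a contradiction. So every wide staircase has an unclean entry.

*Step 3: producing wide staircases.* An *OR pattern* is a tuple $(x,x',y,y')$ with $\phi(x,y)=0$ and $\phi(x',y)=\phi(x,y')=1$. An *AND pattern* has $0$ and $1$ exchanged. Let $\pi_\vee,\pi_\wedge$ be their probabilities for independent rows and columns.

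Draw two independent such tuples. Call a row or column *derived* if it is obtained from the sampled ones by at most four operations. An operation either fixes one bit, or splices a prefix of one vector to the complementary suffix of another. There are $m^{O(1)}$ sequences of operations. Each produces a vector whose density, relative to the original product law, is at most $\nu^{-4}$. Derived rows are independent of derived columns. Therefore
$$\Pr(\text{some derived pair is unclean})\le(m/\nu)^{O(1)}/N.\tag{6}$$

We claim that if one tuple is an OR pattern and the other an AND pattern, then the derived rows and columns contain a wide staircase. Suppose they do not. By symmetry assume $\lambda_P\ge\lambda_Q$. Let $d\in P$ and $e\in Q$ have the largest weights on their sides.

Some sampled row takes different values on two sampled columns. Splicing these columns gives columns $y^-\le y^+$ that differ in one bit, on which this row has values $0$ and $1$. If bit $e$ of $y^-$ is zero, let $y_0=y^-$. Otherwise let $y_0$ be $y^+$ with bit $e$ cleared. Let $y_1$ be $y_0$ with bit $e$ set. The row still has values $(0,1)$ on $(y_0,y_1)$, and $t(y_1)-t(y_0)=\lambda_Q$. Each of $y_0,y_1$ needs at most two operations.

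Since there is no wide staircase, either all derived rows have value $0$ on $y_0$, or all have value $1$ on $y_1$. Complementing all bits and the output exchanges these cases and the two patterns, and it preserves Eq. (5) and widths. We may therefore assume the first case.

Let $(x,x',y,y')$ be the OR pattern. Since $\phi(x,y)=0$, the zero bits of $(x,y)$ have total weight above $W-\theta\ge\lambda/2$. There are two cases.

(a) *The zero bits of $x$ have weight at least $\lambda/4$.* Obtain $x''$ from $x'$ by setting its heaviest zero bit, if any. The zero bits of $x''$ weigh at most $1-1/m$ times those of $x$, so $s(x'')-s(x)\ge\lambda/(4m)$. The rows $x,x''$ and the columns $y_0,y,y'$ form a wide staircase.

(b) *The zero bits of $y$ have weight at least $\lambda/4$.* Obtain $y''$ from $y'$ in the same way. Let $x_0,x_1$ be $x$ with bit $d$ cleared and set, respectively. If $\phi(x_0,y'')=0$, the columns $y,y''$ and the rows $x_0,x,x'$ form a wide staircase. Otherwise the rows $(x_0,x_1)$ have values $(0,0)$ on $y_0$ and $(1,1)$ on $y''$. Along the splices from $y_0$ to $y''$, the value of $t$ changes in steps of at most $\lambda_Q\le w_d$. Some splice therefore gives the values $(0,1)$, and we obtain a row staircase of width $1/m$.

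This proves the claim. By Step 2 and Eq. (6), $\pi_\vee\pi_\wedge\le(m/\nu)^{O(1)}/N$.

*Step 4: rounding.* Suppose $\pi_\vee\le\pi_\wedge$; the other case follows by complementation. With $\psi'(y)=\mathbf E_x\phi$, we have $\pi_\vee=\mathbf E[(1-\phi)\psi\psi']$. The functions $h=\mathbf 1[\psi>\pi_\vee^{1/3}]$ and $h'=\mathbf 1[\psi'>\pi_\vee^{1/3}]$ are monotone, and
$$\Pr(\phi=1,\ hh'=0)\le2\pi_\vee^{1/3},\qquad \Pr(\phi=0,\ hh'=1)\le\pi_\vee^{1/3}.$$
Since $\pi_\vee\le(\pi_\vee\pi_\wedge)^{1/2}$, the lemma follows. ∎

We now allow arbitrary means. With $C,c$ from Lemma 2, fix an integer $J\ge1$ such that $c(J+1)\ge C+1$. Put $K=J+2$ and $\nu=\tau^{1/(J+1)}$. We may assume $m\nu\le1/2$.

Call a bit *rare* if one of its values has probability below $\nu$, and let $a_d$ be the indicator of that value. Fixing all rare bits at their likely values gives a threshold function $\phi^\circ$ with $\|\phi-\phi^\circ\|_1\le m\nu$. This error is too large to insert in Lemma 2, so we use the higher moments.

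Let $e_P=\prod_{d\in P\text{ rare}}(1-a_d)$, and let $b_P$ be its inclusion-exclusion expansion truncated after degree $J$. Define $e_Q,b_Q$ likewise. Bonferroni's inequalities give $\|e_P-b_P\|_1\le(m\nu)^{J+1}$, and similarly for $Q$. Let $\omega=\mathbf E[e_Pe_Q]\ge1/2$. For sets $S\subseteq P$ and $T\subseteq Q$ of nonrare bits, independence gives
$$\big|\omega\,c_{S\cup T}(\phi^\circ)-\mathbf E[\phi\,(\chi_Sb_P)(\chi_Tb_Q)]\big|\le3(m\nu)^{J+1}.$$

For $|S|\le2$, the function $\chi_Sb_P$ is a linear combination of $\chi_{S'}$ with $S\subseteq S'\subseteq P$ and $|S'|\le K$. Its coefficients have total absolute value $m^{O(1)}$. The same holds for $Q$. Expanding the minors multilinearly shows that the nonrare parts of $P$ and $Q$ are $(2,m^{O(1)}\tau)$-rank-one for $\phi^\circ$. By Lemma 2, the total distance is at most
$$m\nu+(m/\nu)^C\big(m^{O(1)}\nu^{J+1}\big)^c\le m^{O(1)}\nu.$$
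This proves Theorem 2. ∎

### A.4 Proof of Theorem 3

It suffices to prove the statement for $f^\circ$, at an additional cost of $6n\gamma$ in $\eta$. In this subsection, $f$ and its nodes refer to $f^\circ$, and $\tau=25n\gamma$.

We repeatedly use the following observation. Let $A$ be a strong module with $|A|\ge2$, and let $u$ be the lowest node with $B_u\supseteq A$. Then $A$ is a union of leaf sets of children of $u$, each a proper subset of $A$. Indeed, these leaf sets are modules, and none contains $A$.

**Lemma 3.** *There is $\kappa=n^{O(1)}\tau^{\Omega(1)}$, with $\kappa\ge\tau$, such that the following holds. Suppose the children of a node $v$ are partitioned into $P,Q$, and the leaves below each part form a module. Then the gate at $v$ can be replaced by an AND or an OR of a monotone Boolean function of $P$ and one of $Q$, changing $f$ by at most $\kappa$ in $L_1$.*

*Proof.* If $I_v\le\tau^{1/4}$, any replacement works. Assume otherwise, and let $\phi$ be the gate, whose inputs $g_d$ are independent. Minors involving an almost surely constant input vanish. For each other child $d$, Eq. (4) provides a leaf $i_d\in B_d$ with
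$$r_d:=c_{i_d}(g_d)/\operatorname{Var}g_d\ge1/n.$$
Since $\mathbf E[\chi_{i_d}\mid g_d]=r_d(g_d-\mathbf Eg_d)$, Eq. (1) gives, for every nonempty set $S$ of these children,
$$c_{\{i_d:\,d\in S\}}(f)=I_v\,c_S(\phi)\prod_{d\in S}r_d.$$
Both products in a minor acquire the same factor, which is at least $I_v^2n^{-4K}$. Hence $P$ and $Q$ are $(K,n^{4K}\tau^{1/2})$-rank-one for $\phi$. Apply Theorem 2. ∎

**Lemma 4.** *Every union $U$ of blocks of a strong module $A$ is $O(n^2\kappa^{1/3})$-ordered.*

*Proof.* Put $\sigma=\kappa^{1/3}$. We may assume $\kappa\le\sigma/2$. Let $u$ be the lowest node with $B_u\supseteq A$. Call a block of $A$ *large* if it contains a variable with $c_i\ge\sigma$, and *small* otherwise. Call a large block *buried* if some child of $u$ has both it and another large block among its leaves.

We first show that each buried block supplies a bit that can override the rest of $A$. Let $D$ be buried. By (M), $A$ is complete. Let $v$ be the lowest node containing $D$ and another large block. Then $B_v\subsetneq A$ is a union of blocks. Let $D^+$ be the union of the leaf sets of the children of $v$ that meet $D$. Either $D^+=D$, or $D^+$ is the leaf set of one child and consists of $D$ and small blocks. The sets $D^+$ for different $D$ are disjoint, since any two are nested or disjoint and each contains exactly one large block.

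The sets $D^+$, $B_v\setminus D^+$, and $A\setminus D^+$ are modules. Lemma 3 at $v$ gives
$$f_D=(1-h_D)f^0+h_Df^1,\qquad \|f-f_D\|_1\le\kappa.$$
Here $h_D$ is a monotone Boolean function of $x_{D^+}$, and $f^0\le f^1$ are monotone functions of the other variables. Put $b=b_D=0$ if the new gate is an AND, and $b=b_D=1$ if it is an OR. Then $f^b$ does not depend on $B_v\setminus D^+$.

Choose $i\in D$ and $k\in B_v\setminus D^+$ with $c_i,c_k\ge\sigma$. Then
$$c_i(h_D)\ge c_i(f_D)\ge\sigma/2,\qquad c_k(f^{1-b})\ge c_k(f_D)\ge\sigma/2,\qquad c_k(f^b)=0.$$
For $j\in A\setminus D^+$, the rank-one property of $A\setminus D^+$ gives
$$\begin{aligned}5\kappa&\ge|c_j(f_D)c_{\{i,k\}}(f_D)-c_k(f_D)c_{\{i,j\}}(f_D)|\\&=c_i(h_D)\,|c_j(f^0)c_k(f^1)-c_k(f^0)c_j(f^1)|\ \ge\ \frac{\sigma^2}{4}\,c_j(f^b).\end{aligned}$$
Thus $c_j(f^b)\le20\sigma$. By Eq. (4), $f^b$ is within $40n\sigma$ of a Boolean function $\Gamma_D(x_{A^c})$. Outside an event of probability $O(n^2\sigma)$, the following therefore hold for all buried $D$:
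$$f\ge\Gamma_D\ \text{ if }b_D=0,\qquad f\le\Gamma_D\ \text{ if }b_D=1,\qquad f=\Gamma_D\ \text{ if }h_D=b_D.\tag{7}$$

From now on, $D$ ranges over the buried blocks in $U$. Draw $\zeta_D$ from the law of $x_{D^+}$ given $h_D\ne b_D$. Replacing $x_{D^+}$ by $\zeta_D$ whenever $h_D\ne b_D$ preserves the law of $x$ and the value of $f_D$. It therefore changes $f$ with probability at most $2\kappa$. Hence, for some choice of the $\zeta_D$, the network $f^*$ obtained by fixing every $x_{D^+}=\zeta_D$ satisfies
$$\Pr(f\ne f^*\text{ and all }h_D\ne b_D)\le2n\kappa.\tag{8}$$

Let $\Gamma_-=\bigvee_{b_D=0}\Gamma_D$ and $\Gamma_+=\bigwedge_{b_D=1}\Gamma_D$, and define
$$g=\begin{cases}\Gamma_-&\text{if some }h_D=b_D=0,\\ \Gamma_-\vee\Gamma_+&\text{otherwise, if some }h_D=b_D=1,\\ \Gamma_-\vee(\Gamma_+\wedge f^*)&\text{otherwise.}\end{cases}$$
Equations (7) and (8) give $\|f-g\|_1=O(n^2\sigma)$. Now fix, in $g$, all variables of the small blocks of $A$. By Eq. (4), some assignment increases the distance to $f$ by at most $2n\sigma$.

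After this restriction, $x_U$ determines which of the three cases applies. Each large block that is not buried is either a union of leaf sets of children of $u$, or the only unfixed part of one such leaf set. Thus $f^*$ depends on $x_U$ only through a partial weighted sum at $u$, and its rows are totally ordered. The rows of $g$ in the third case are therefore totally ordered, and they lie between $\Gamma_-$ and $\Gamma_-\vee\Gamma_+$. ∎

**Lemma 5.** *Every region is a disjoint union of at most six $O(n^2\kappa^{1/3})$-ordered regions.*

*Proof.* Singletons are $0$-ordered, and Lemma 4 covers all other nodes of $\mathcal T$. Consider a region $D\setminus D'$. Let $A_1\subsetneq\dots\subsetneq A_k$ be the strong modules on the path from $D'$ to $D$, including its ends. If there are none, Lemma 4 applies directly. Otherwise it applies to $A_1\setminus D'$, to $D\setminus A_k$, and to each $A_{r+1}\setminus A_r$. Empty pieces are discarded throughout.

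Call $r<k$ a *break* if $A_r\subseteq B_v\subsetneq A_{r+1}$ for some node $v$. We prove two claims for $r<r'$.

(a) *If $[r,r')$ contains no break, then $A_{r'}\setminus A_r$ is $0$-ordered.* Write $A_{r'}$ as a union of leaf sets of children of one node, each a proper subset. None of them properly contains $A_r$, since it would then be comparable with every $A_j$ and produce a break. So each lies inside $A_r$ or is disjoint from it. Hence $A_{r'}\setminus A_r$ is also a union of leaf sets of children of that node.

(b) *If $r$ and $r'$ are breaks, then $A_{r'}\setminus A_r$ is $3\kappa$-ordered.* Take the lowest $v$ with $A_r\subseteq B_v$. If $B_v\ne A_r$, then $B_v\setminus A_r$ is a module by (M), and Lemma 3 applies. In either case, $f$ is $\kappa$-close to a function $f_r$ that depends on $x_{A_r}$ only through one monotone bit $b_r(x_{A_r})$, and is monotone in that bit. Define $f_{r'}$ and $b_{r'}$ in the same way.

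By Harris's inequality, the law of $x_{A_r}$ given $b_r=1$ stochastically dominates its law given $b_r=0$. By Strassen's theorem, these laws have a coupling $\zeta^0\le\zeta^1$. If $b_r$ is almost surely constant, take $\zeta^0=\zeta^1$ with the law of $x_{A_r}$.

Let $g(x)$ be $f_{r'}$ evaluated after replacing $x_{A_r}$ by $\zeta^{b_r(x_{A_r})}$. This replacement preserves the law of $x$ and the value of $f_r$. So, for some choice of $\zeta^0\le\zeta^1$,
$$\|g-f\|_1\le\|f_{r'}-f_r\|_1+\|f_r-f\|_1\le3\kappa.$$
A row of $g$, indexed by $A_{r'}\setminus A_r$, is a monotone function of the pair $(b_{r'}(\zeta^0,\cdot),b_{r'}(\zeta^1,\cdot))$. This pair lies in the chain $\{00,01,11\}$, which proves (b).

If there is no break, (a) handles $A_k\setminus A_1$. Otherwise let $r\le r'$ be the first and last breaks, and split $A_k\setminus A_1$ into
$$A_r\setminus A_1,\qquad A_{r'}\setminus A_r,\qquad A_{r'+1}\setminus A_{r'},\qquad A_k\setminus A_{r'+1}.$$
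These are handled by (a), (b), Lemma 4, and (a), respectively. With the two end pieces, there are at most six regions. ∎

It remains to balance the sizes. A node $D$ of $\mathcal T$ with $|D|\ge2$ has a descendant $E$ with $|D|/3\le|E|\le2|D|/3$. It splits into the regions $E$ and $D\setminus E$.

For a region $D\setminus D'$ of size $m\ge2$, let $E$ be the first node above $D'$ with $|E\setminus D'|>m/2$, and let $E'$ be its predecessor on the path. The pieces $E'\setminus D'$ and $D\setminus E$ have size at most $m/2$. The remaining piece $E\setminus E'$ is a node, which we split as above unless it is a singleton.

This gives at most four regions of size at most $2m/3$. Applying Lemma 5 to each proves Theorem 3. ∎

### A.5 Proof of Theorem 4

There are $n^{O(1)}$ candidates, each with at most $(M+1)^{24}$ cells. Apply Hoeffding's inequality conditionally on the earlier steps, and take a union bound. With the stated sample size, the following hold with probability at least $1-\delta$:

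- every rounded histogram is within $L_1$ distance $2/M$ of the corresponding conditional expectation;
- every empirical mean in Eq. (2) is within $1/M$ of its expectation.

Write $e(A)=\|h_A-q_A\|_1$. For singletons, $e(A)\le2/M$. For a larger region, take the partition $A_1,\dots,A_k$ from Theorem 3.

Let $g$ witness that $A_j$ is $\eta$-ordered, and put $q=\mathbf E[g\mid x_{A_j}]$. Obtain $x'$ by resampling $x_{A_j}$ conditionally on the value of $h_{A_j}$. This preserves the product law. Since the rows of $g$ are ordered,
$$\Pr(g(x)\ne g(x'))=\mathbf E|q(x)-q(x')|\le2\|q-h_{A_j}\|_1\le2e(A_j)+2\eta.$$
Hence this resampling changes $f$ with probability at most $2e(A_j)+4\eta$.

Doing this for all $j$ resamples $x_A$ conditionally on $(h_{A_1},\dots,h_{A_k})$. By Jensen's inequality, the candidate $h^*$ of this partition satisfies
$$e^*:=\|h^*-q_A\|_1\le\sum_j\big(2e(A_j)+4\eta\big)+2/M.$$

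The test functions in Eq. (2) depend only on $x_A$. The observed label therefore gives unbiased estimates of their correlations with $q_A$. In particular, the objective value of $h^*$, and hence that of $h_A$, is at most $e^*+1/M$. With $s=\operatorname{sgn}(h_A-h^*)$,
$$\|h_A-h^*\|_1=\mathbf E[(h_A-q_A)s]-\mathbf E[(h^*-q_A)s]\le2e^*+2/M.$$
It follows that
$$e(A)\le3e^*+2/M\le144\max_je(A_j)+b,\qquad b=288\eta+8/M.$$
Since $|A_j|\le2|A|/3$ and $(3/2)^{13}>144$, induction gives
$$e(A)+b/143\le3|A|^{13}(\eta+1/M).$$
Finally, Eq. (4) gives $\|q_G-f\|_1\le6n\gamma$. Therefore
$$\Pr(\hat f\ne f)\le2\|h_G-f\|_1\le6n^{13}(\eta+1/M)+12n\gamma,$$
which proves the theorem. ∎
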